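# JT gravity from the commutation relations of infinitely many matter operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Jafferis, Kolchmeyer, Mukhametzhanov and Sonner found an equation relating the Hamiltonian to a matter operator in Jackiw–Teitelboim gravity. They proposed that imposing it on random matrices reproduces the gravitational disk correlators. We study when such equations determine the theory.

For two different species of matter, the equation is a sequence of polynomial equal-time commutation relations. Suppose that infinitely many species obey them, with regularity bounds at short times and at the edge of the spectrum. Suppose also that the OPE of each species with itself converges, and consists of a function of the energy and of operators obeying relations of the same kind. We prove that the density of states is then exactly proportional to $\sinh 2\pi\sqrt E$. If the species are identical, all correlators of their normalized sum converge to the disk correlators of JT gravity with a free scalar. With orthogonal flavor symmetry, each species has exactly these correlators. Neither conformal symmetry nor the form of the two-point function is assumed.

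For one species, the original equation alone is far weaker. On any discrete spectrum whose local level density is comparable to that of JT gravity, it has exact solutions that approximate any given matrix with finite thermal correlators.

## 1 Introduction

The disk path integral of JT gravity with matter is exactly solvable. It gives the Schwarzian density of states [2] and Feynman rules in which crossing matter lines are weighted by a 6j symbol [3]. It is natural to ask which properties of a quantum system force these answers.

Jafferis, Kolchmeyer, Mukhametzhanov and Sonner [1] proposed one. They noticed that the Hamiltonian $H$ and a matter operator $\mathcal O$ obey a quadratic equation, the gravitational version of the commutator of a generalized free field. They conjectured that a matrix ensemble constrained by this equation reproduces all disk correlators, once the density of states is supplied by a separate potential. The same idea underlies later tensor models of three-dimensional gravity [4]. Their evidence was a check of Schwinger–Dyson equations and a uniqueness proof, due to Mazáč, in the conformal limit. They left the space of solutions unexplored.

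For two different species of dimension $\Delta$, the equation becomes an infinite sequence of polynomial identities. The first two are
$$
[\mathcal O^i,\mathcal O^j]=0,\qquad [\mathcal O^i,[H,\mathcal O^j]]=2\Delta^2\,\mathcal O^i\mathcal O^j\qquad(i\ne j).\tag{1.1}
$$
These identities contain no density of states, and the number $\pi$ does not occur in them. Our results are the following.

- **Infinitely many species determine the theory (Theorem 1).** We assume these relations, a convergent OPE whose operators obey relations of the same kind, and the regularity bounds of section 2. Positivity and cyclicity of the trace then force the Schwarzian density of states. For identical species they also force the gravitational Feynman rules. The black hole entropy $S_0+2\pi\sqrt E$, which is an input in [1], is thus a consequence of the operator algebra.

- **There is no classical hair (Proposition 2).** Under the same regularity bounds, every infinite family obeying the relations tends weakly to zero. A nonzero limit would be a classical field outside the black hole, and we show that no such field is compatible with a finite partition function. This is the main step in Theorem 1.

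- **One species does not suffice (Theorem 4).** The original equation of [1] has exact solutions on every discrete spectrum of JT-like density. Any finite block of the matrix can be prescribed, and the equation is repaired at high energy. These solutions come with no bounds uniform in $S_0$. They show that the equation alone does not fix the correlators, but they do not decide which solutions dominate a particular matrix integral.

The closest uniqueness results are those of Penington and Witten [5] and Kolchmeyer [6]. They construct the boundary algebra on the gravitational Hilbert space and show that it is a factor, so its normal trace is unique up to scale. Conditions that single out a gravitational dressing within JT gravity are studied in [7]. In our setting neither the gravitational Hilbert space nor the Schwarzian dynamics is given.

We borrow several ideas. Flavor-averaged bilinears measure geodesic length in [8]. Limits over many species produce classical variables in the quantum de Finetti theorem [9]. Markov processes with Askey–Wilson conditional laws, similar to the chain in section 4.1, were constructed in [10]. Section 5 adapts arguments from Fourier uncertainty principles [11–13].

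Section 2 states the assumptions and the main theorem. Section 3 excludes classical hair, section 4 completes the proof, and section 5 treats one species. Estimates on special functions are collected in the appendix.

## 2 JT gravity with matter and the operator constraint

### 2.1 Correlation functions on the disk

We use the conventions of [1]. Write $s=\sqrt H$, and let $a,b,c,d$ denote values of $s$. For $\Delta>0$ put
$$
\rho(s)=\frac{s}{\pi^2}\sinh 2\pi s,\qquad \Gamma_{ab}=\frac{\Gamma(\Delta\pm ia\pm ib)}{\Gamma(2\Delta)},\qquad J_{abcd}=\begin{Bmatrix}\Delta&a&b\\ \Delta&c&d\end{Bmatrix},
$$
where $\pm$ indicates a product over signs. The 6j symbol $J$ is real analytic on $(0,\infty)^4$ and invariant under cyclic shifts of its indices.

A disk correlator of free scalars is $e^{S_0}$ times a sum over Wick contractions, drawn as chords. Each region carries an integral with density $\rho$, each insertion a factor $\Gamma^{1/2}$, and each crossing a factor $J$ [3].

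Let $W_n^h(a,b,c)$ be the Wilson polynomial of degree $n$ in $b^2$ with parameters $h\pm ia$, $h\pm ic$ [14]. It is a real polynomial in $a^2,b^2,c^2$ and is symmetric in $a,c$. Its leading coefficient in $b^2$ is a nonzero constant. The first two are
$$
W_0^h=1,\qquad W_1^h=2h\,(2h^2+a^2+c^2-2b^2).\tag{2.1}
$$
The polynomials $W_n=W_n^\Delta$ are orthogonal for the measure
$$
\omega_{ac}(db)=\rho(b)\,\Gamma_{ab}\Gamma_{bc}\,db,
$$
whose density decays like $b^{8\Delta-3}e^{-2\pi b}$. For these parameters the standard recurrence is
$$
b^2W_n=\alpha_nW_{n+1}+\beta_nW_n+\alpha_n'W_{n-1},\qquad \beta_n=\Delta^2+\frac{a^2+c^2}{2}+\frac{n(n+4\Delta-1)}2,\tag{2.2}
$$
with $\alpha_n,\alpha_n'$ polynomial in $a^2,c^2$.

Define a unitary involution on $L^2(\omega_{ac})$ by $\mathsf SW_n=(-1)^nW_n$. Groenevelt [15] showed that its kernel is the 6j symbol. For compactly supported $w$,
$$
(\mathsf Sw)(b)=\int_0^\infty \rho(d)\,J_{abcd}\left(\frac{\Gamma_{ad}\Gamma_{dc}}{\Gamma_{ab}\Gamma_{bc}}\right)^{1/2}w(d)\,\mathrm dd .\tag{2.3}
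$$
The constraint in section 3 of [1] says that applying $\mathsf S$ to the energy between two matter operators exchanges them. For equal species, the identity term in the OPE must first be subtracted.

### 2.2 Systems and regular products

A *system* is a von Neumann algebra with a faithful normal semifinite trace $\operatorname{Tr}$ and an affiliated Hamiltonian $H\ge0$. This includes ordinary quantum mechanics, ensembles of quantum systems, and type II algebras. Define the density of states $\nu$ by $\operatorname{Tr}f(s)=\int f\,d\nu$. We require
$$
0<\operatorname{Tr}e^{-\beta H}<\infty\ \text{ for all }\beta>0,\qquad \int_{[0,1]}s^{-2-\delta}\,\nu(ds)<\infty\ \text{ for some }\delta>0.\tag{2.4}
$$
The second condition holds for a square-root edge and for every discrete positive spectrum. We write $\|X\|_q=(\operatorname{Tr}|X|^q)^{1/q}$ and use the noncommutative Hölder inequality [16]. A *window* is a projection $p=1_{[0,B]}(s)$.

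A *field* $X$ is a consistent family of self-adjoint operators $e^{-\tau H}Xe^{-\tau H}$, $\tau>0$, each lying in $L^q$ for all $1\le q<\infty$. Let $\mathcal D$ be the continuous functions bounded by $Ce^{-\tau s^2}$ for some $\tau>0$. A *correlator* is a trace $\operatorname{Tr}(f_1X_1\cdots f_nX_n)$ with $f_k\in\mathcal D$.

Let $\mathcal G\subset\mathcal D$ be the span of the functions $s^{2k}e^{-\tau s^2}$. For $r,\theta>0$ define
$$
\|w\|_{r,\theta}=\sup_{|\operatorname{Im}s|\le r}e^{-\theta|s|}\,|w(s)| .
$$
We will use two approximations.

**(I)** For $w\in\mathcal D$ there is a $\tau>0$ such that, for every $\epsilon>0$, some $w'\in\mathcal G$ obeys $|w-w'|\le\epsilon e^{-\tau s^2}$. This follows from the Weierstrass theorem in the variable $e^{-s^2}$. One can instead take $w'$ to have compact support. By Hölder's inequality, the replacement changes a correlator by $O(\epsilon)$.

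**(II)** The even polynomials and $\mathcal G$ have the same closure in $\|\cdot\|_{r,\theta}$. In one direction, $s^{2k}e^{-\tau s^2}\to s^{2k}$ as $\tau\to0$. In the other, $t\mapsto\cos ts$ is holomorphic in this norm for $|\operatorname{Im}t|<\theta$. Its Taylor coefficients are polynomials, so it takes values in their closure. Its norm is at most $e^{r|t|}$ for real $t$, and Fourier integration then produces all of $\mathcal G$.

The product of two fields is *regular* if, for every window, there are $C,r,\theta>0$ with
$$
\|pX\,w(s)\,Yp\|_2\le C\|w\|_{r,\theta}\qquad(w\in\mathcal G).\tag{2.5}
$$
This is a quantitative statement that the OPE has no singular terms. For a polynomial $u=\sum u_{klm}a^{2k}b^{2l}c^{2m}$, we can then define, between windows,
$$
X[u]Y=\lim_{\tau\to0}\sum u_{klm}\,H^k\,X\,H^le^{-\tau H}\,Y\,H^m .\tag{2.6}
$$
We also write $X[u]Y=fXwYf'$ for $u=f(a)w(b)f'(c)$, and extend linearly.

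### 2.3 The constraint for many species

**Definition.** A sequence of fields $X^1,X^2,\dots$ is an *exchanging family* of dimension $h>0$ if:

1. For each $\tau$ and $q$, the norm $\|e^{-\tau H}X^ie^{-\tau H}\|_q$ is bounded in $i$.
2. The products $X^iX^j$ with $i\ne j$ are regular, with constants independent of $i,j$.
3. For $i\ne j$ and $n\ge0$,
$$
X^i[W_n^h]X^j=(-1)^n\,X^j[W_n^h]X^i .\tag{2.7}
$$

Equation (2.7) is the constraint of [1] for different species, written in the basis that diagonalizes $\mathsf S$. The cases $n=0,1$ give (1.1).

We make two assumptions.

**(A)** The fields $\mathcal O^i$ form an exchanging family of dimension $\Delta$.

**(B)** Each species has a convergent OPE with itself, in the following sense. There are a measurable family of nonzero positive measures $G(a,db)$ and exchanging families $(T^i_\ell)_{i\ge1}$ of any positive dimensions. Put $\Phi w(a)=\int G(a,db)\,w(b)$. For each $w\in\mathcal G$ and each window, the operator
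$$
p\,\big(\mathcal O^iw\,\mathcal O^i-\Phi w\big)\,p
$$
is an $L^2$ limit, uniformly in $i$, of finite sums of terms $pf\,T_\ell^i\,f'p$. Here $f,f'$ are bounded functions of $s$ that do not depend on $i$.

Neither the identity term $G$ nor the OPE coefficients are prescribed.

**Theorem 1.** *Suppose that a system obeys (2.4), (A) and (B). After a common rescaling of the $\mathcal O^i$, the following hold for some real $S_0$.*

*(a) The density of states is $\nu(ds)=e^{S_0}\rho(s)\,ds$, and $G(a,db)=\Gamma_{ab}\,\rho(b)\,db$ for almost every $a$.*

*(b) Suppose the correlators of the $\mathcal O^i$ are invariant under permutations of the species. Then every correlator in which each species occurs at most twice is given by the JT Feynman rules. As $K\to\infty$, every correlator of $K^{-1/2}\sum_{i\le K}\mathcal O^i$ converges to the disk correlator of a free scalar in JT gravity.*

*(c) If the correlators are invariant under $O(K)$ for every $K$, then all correlators of the $\mathcal O^i$ equal the disk correlators of free scalars in JT gravity.*

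The assumptions are satisfied by JT gravity with infinitely many free scalars. We use the known fact that its disk correlators define a positive trace, in which the dressed primaries are fields [5, 6].

For different species, the Feynman rules give
$$
\|p\,\mathcal O^iw\,\mathcal O^jp\|_2^2=e^{S_0}\int_{a,c\le B}\rho(a)\rho(c)\,\|w\|^2_{L^2(\omega_{ac})}\,da\,dc .
$$
This implies (2.5) for $\theta<\pi$. The inner product with the opposite ordering has an extra $\mathsf S$, so the difference of the two sides of (2.7) has norm zero.

For equal species, the same computation applies after subtracting the identity term, with $1+\mathsf S$ inserted. By (II), assumption (B) follows, with the double-trace primaries as the $T^i_\ell$. These form exchanging families by the first computation, with their own dimensions in place of $\Delta$.

## 3 No classical hair

**Proposition 2.** *In a system obeying (2.4), every exchanging family tends weakly to zero. That is, $e^{-\tau H}X^ie^{-\tau H}\to0$ weakly in $L^2$ for every $\tau>0$.*

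We will rewrite the constraint as an equality of two positive operators. One of them oscillates at late times and the other converges, so both must vanish.

### 3.1 A positive form of the constraint

By weak compactness, it suffices to show that every weak subsequential limit $\chi$ vanishes. Such a limit is a field, and the convergence also holds weakly in $L^4$.

Send $j\to\infty$ and then $i\to\infty$ along the subsequence. For $w\in\mathcal G$, both $pX^iwX^jp$ and $pX^jwX^ip$ tend weakly to $p\chi w\chi p$. The bound (2.5) is uniform, so it passes to $\chi$, and the convergence extends to polynomials. Hence
$$
\chi[W_n^h]\chi=0\qquad(n\text{ odd}).\tag{3.1}
$$

Fix a window $p$. Taking the trace of $p\chi\,s^{2k}e^{-\tau s^2}\chi p$ and sending $\tau\to0$ gives
$$
\|p\chi\,s^k\|_2^2\le C\,(2k)!\,\theta^{-2k}.\tag{3.2}
$$
In particular, $\xi=p\chi$ belongs to $L^2$. Let $\mu(da,db)$ be its joint spectral measure for left and right multiplication by $s$, which we denote by $s_L$ and $s_R$. The variable $a$ is bounded on the support of $\mu$. By (3.2), the number $y_0$ defined by
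$$
4y_0=\sup\Big\{\theta'\le\pi:\int e^{\theta' b}\,d\mu<\infty\Big\}
$$
is positive.

Introduce
$$
F(a,b;t)=(1-z)^{ib}\,{}_2F_1(h+ia+ib,\,h-ia+ib;\,2h;\,z),\qquad z=\tanh^2t.\tag{3.3}
$$
Euler's transformation shows that $F$ is even in $b$. Its Taylor coefficients in $z$ are therefore real polynomials in $a^2,b^2$. The generating function of the Wilson polynomials [14] takes the factorized form
$$
F(a,b;t)\,F(c,b;t)=\sum_{n\ge0}\frac{z^n}{(2h)_n^2\,n!}\,W_n^h(a,b,c).\tag{3.4}
$$

By (A.2), the vector $\xi_t=F(s_L,s_R;t)\,\xi$ is holomorphic in $L^2$ for $|\operatorname{Im}t|<y_0$. Put
$$
Q(z)=\xi_t\,(\xi_{\bar t})^*\in L^1 .
$$
By (3.4), the Taylor coefficients of $Q$ are multiples of $p\,\chi[W_n^h]\chi\,p$. Equation (3.1) thus says that, near $z=0$,
$$
Q(z)=Q(-z).\tag{3.5}
$$

### 3.2 Extending to the unit disk

We show that $y_0=\pi/4$. The argument is a variant of Landau's theorem on Laplace transforms of positive measures.

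Suppose $y_0<\pi/4$, and let $\phi(t)=\operatorname{Tr}Q=\int F^2\,d\mu$. Equation (3.5) gives
$$
\phi(iy)=\phi(\operatorname{artanh}\tan y).
$$
The right side is holomorphic near the whole segment $0\le y<\pi/4$. Cauchy's estimate therefore gives
$$
\Big|\int\partial_y^k\big[\tan^{4h-1}\!y\;F(a,b;iy)^2\big]\,d\mu\Big|\le C^{k+1}k!\qquad(y_0/2\le y<y_0).\tag{3.6}
$$

By (A.5), the bracket equals a positive constant times $b^{1-4h}e^{4by}(1+O(1/b))$. This holds uniformly in a complex neighborhood of $[y_0/2,y_0]$ of some radius $\epsilon$. In the Leibniz formula for its $k$th derivative, the error term has relative size at most
$$
\frac Cb\sum_{j\ge0}\Big(\frac{k}{4b\epsilon}\Big)^j .
$$
So for $b\ge b_0+k/(2\epsilon)$, with $b_0$ fixed and large, the integrand in (3.6) is at least a positive constant times $b^{k+1-4h}e^{4by}$. For smaller $b$, Cauchy's estimate and (A.2) bound it in absolute value by $C^{k+1}k!$.

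In the range $1\le b\le b_0+k/(2\epsilon)$, the function $b^{k+1-4h}e^{4by}$ is itself at most $C^{k+1}k!$. Letting $y\uparrow y_0$, we obtain
$$
\int_{b\ge1}b^{k+1-4h}e^{4by_0}\,d\mu\le C^{k+1}k!\qquad(k\ge0).
$$
Summing the exponential series gives an exponential moment beyond $4y_0$, a contradiction.

The map $t\mapsto z$ sends the strip $|\operatorname{Im}t|<\pi/4$ onto the unit disk. Hence (3.5) holds for all $|z|<1$.

### 3.3 Late times

Hölder's inequality and (2.4) give $\int b^{-2}\,d\mu<\infty$. By (A.3), (A.4) and dominated convergence, as $t\to+\infty$,
$$
\xi_t=\eta_+e^{2its}+\eta_-e^{-2its}+o(1)\quad\text{in }L^2,\tag{3.7}
$$
where $\eta_+=\gamma(s_L,s_R)\xi$ and $\eta_-=\bar\gamma(s_L,s_R)\xi$. The function $\gamma$ has no zeros for $b>0$.

When $\tanh t=\tan y$, equation (3.5) gives $\|\xi_{iy}\|_2=\|\xi_t\|_2$. These norms therefore stay bounded as $y\uparrow\pi/4$. For $b^2>2(h^2+a^2)$, the function $F(a,b;iy)$ is positive and increasing in $y$, by Lemma 6. For the remaining $b$ it is bounded. Monotone and dominated convergence show that $\xi_{iy}$ converges in $L^2$. By (3.5), $Q(z)$ then converges in $L^1$ as $z\uparrow1$.

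Comparing with (3.7), we find that $Y(t)+Y(t)^*$ converges in $L^1$, where
$$
Y(t)=\eta_+\,e^{4its}\,\eta_-^* .
$$
Convolve in $t$ with a Schwartz function that multiplies $e^{4itb}$ by a given $g(b)\in C_c^\infty(0,\infty)$. This removes the limit and the negative-frequency term $Y^*$, so $\eta_+g(s)e^{4its}\eta_-^*\to0$. Since $s$ has no kernel, we may let $g\uparrow1$, with an error uniform in $t$. Thus $\|Y(t)\|_1\to0$.

Let $e_\pm=1_{[\epsilon,\infty)}(|\eta_\pm|)$. These projections have finite trace and are bounded left multiples of $\eta_\pm$. Hence
$$
\operatorname{Tr}\big(e_+\,e^{4its}e_-\,e^{-4its}\big)\to0 .
$$
Let $\bar e_\pm\ge0$ be the time averages of $e_\pm$. By the mean ergodic theorem, these are the orthogonal projections of $e_\pm$ in $L^2$ onto the operators commuting with $H$, and $\operatorname{Tr}(\bar e_+\bar e_-)=0$. Their support projections $\Pi_\pm$ are therefore orthogonal.

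We now use the finiteness of the density of states. For every window $p'$, the operator $p'(1-\Pi_\pm)$ lies in $L^2$ and commutes with $H$. Therefore
$$
\operatorname{Tr}\big(e_\pm\,p'(1-\Pi_\pm)\big)=\operatorname{Tr}\big(\bar e_\pm\,p'(1-\Pi_\pm)\big)=0,
$$
and so $e_\pm\le\Pi_\pm$. As $\epsilon\downarrow0$, the $\Pi_\pm$ increase to orthogonal projections that commute with $H$ and obey $\eta_\pm\Pi_\pm=\eta_\pm$.

Right multiplication by $\Pi_+$ commutes with $s_L$ and $s_R$. Since $|\gamma|=|\bar\gamma|$,
$$
\|\eta_+\|_2=\|\eta_+\Pi_+\|_2=\|\eta_-\Pi_+\|_2=0 .
$$
Thus $p\chi=0$ for every window, which proves Proposition 2. ∎

## 4 Solving the constraint

Apply Proposition 2 to each family $T^i_\ell$. Assumption (B) and approximation (I) give
$$
f\,\mathcal O^iw\,\mathcal O^if'\ \longrightarrow\ ff'\,\Phi w\quad\text{weakly in }L^2\qquad(f,w,f'\in\mathcal D).\tag{4.1}
$$
This is our only use of (B). Taking the trace and using cyclicity shows that the measure $\nu(da)G(a,db)$ is symmetric in $a,b$.

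### 4.1 The uncrossed four-point function

Let $\operatorname{Lim}$ mean that $i$ and $j$ are sent to infinity one after the other, in either order. Applying (4.1) twice gives
$$
\operatorname{Lim}\operatorname{Tr}\big[(\mathcal O^i[u]\mathcal O^j)^*\,\mathcal O^i[u']\mathcal O^j\big]=\int\bar u\,u'\,d\sigma,\qquad \sigma=\nu(db)\,G(b,da)\,G(b,dc).\tag{4.2}
$$
At first this holds for sums of products of functions in $\mathcal D$. By (2.5) and monotone convergence, polynomials in $b^2$ are square integrable for $\sigma$ when $a,c$ are bounded. Equation (4.2) then extends to polynomial middle factors, with compactly supported outer factors.

Apply (2.7) to both operators in (4.2). The right side does not change when $i$ and $j$ are interchanged. So, for compactly supported $f,f'$,
$$
\int f(a)f'(c)\,W_nW_m\,d\sigma=0\qquad(n+m\text{ odd}).
$$
Write $\langle\cdot\rangle$ for the conditional average over $b$ given $(a,c)$. For almost every $(a,c)$, the even Wilson polynomials are thus orthogonal to the odd ones. In particular, $\langle W_n\rangle=0$ for odd $n$.

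For even $n$, we compute $\langle b^2W_n\rangle$ in two ways. The recurrence (2.2) gives $\beta_n\langle W_n\rangle$. The identity $b^2=\beta_0-W_1/(4\Delta)$ gives $\beta_0\langle W_n\rangle$. Since $\beta_n\neq\beta_0$ for $n\ge1$, we have $\langle W_n\rangle=0$ for every $n\ge1$.

The conditional law of $b$ therefore has the moments of the normalized measure $\omega_{ac}$. That measure decays exponentially, so it is determined by its moments. For some nonzero positive measure $m$,
$$
\nu(db)\,G(b,da)\,G(b,dc)=m(da,dc)\,\Gamma_{ab}\Gamma_{bc}\,\rho(b)\,db .\tag{4.3}
$$
Since $G(b,\cdot)\ne0$, the measure $\nu$ has the same null sets as Lebesgue measure. Write $\nu(db)=v(b)^2\rho(b)\,db$ with $v>0$.

For almost every $b$, equation (4.3) says that the measure $v(b)G(b,da)/\Gamma_{ab}$ has tensor square $m$. It therefore equals a fixed measure $\lambda(da)$. Symmetry of $\nu(db)G(b,da)$ forces $\lambda(da)=\kappa\,v(a)\rho(a)\,da$ with $\kappa>0$. We rescale the $\mathcal O^i$ so that $\kappa=1$. Then
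$$
G(b,da)=\frac{v(a)}{v(b)}\,\Gamma_{ab}\,\rho(a)\,da,\qquad \sigma=v(a)v(c)\,\rho(a)\rho(c)\,da\,dc\;\omega_{ac}(db).\tag{4.4}
$$

### 4.2 The crossed four-point function and the density of states

It remains to determine $v$. Let $f_1,f_3$ have compact support. If $f_2,f_4$ are even polynomials, (2.7) and (4.2) give
$$
\operatorname{Lim}\operatorname{Tr}\big(f_1\mathcal O^if_2\mathcal O^jf_3\mathcal O^if_4\mathcal O^j\big)=\int f_1(a)f_2(b)f_3(c)\,(\mathsf Sf_4)(b)\,d\sigma .\tag{4.5}
$$
We may assume $\theta<\pi$ in (2.5). Both sides are then continuous in $f_2,f_4$ for $\|\cdot\|_{r,\theta}$. On the left this follows from regularity, uniformly in $i,j$. On the right it follows from the unitarity of $\mathsf S$.

By (II), equation (4.5) holds for $f_2,f_4\in\mathcal G$. By (I), it holds for compactly supported $f_2,f_4$. Using (2.3) and (4.4), the crossed correlator has the density
$$
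v(a)v(c)\;\rho(a)\rho(b)\rho(c)\rho(d)\,(\Gamma_{ab}\Gamma_{bc}\Gamma_{cd}\Gamma_{da})^{1/2}J_{abcd}.
$$
Cyclicity of the trace gives the same expression with $v(b)v(d)$ in place of $v(a)v(c)$. The function $J$ is real analytic and not identically zero, so it is nonzero almost everywhere. Hence
$$
v(a)v(c)=v(b)v(d)\quad\text{almost everywhere},
$$
and $v$ is constant. Setting $e^{S_0}=v^2$ proves Theorem 1(a).

### 4.3 Higher-point functions

Assume permutation symmetry. We may send the label of any one species in a correlator to infinity without changing its value. If that species occurs once, the correlator vanishes by Proposition 2.

Now let each species occur exactly twice. We compare our system with JT gravity at the same $S_0$. We use induction on the number of species, and within that on the number of operators between the two copies of a chosen species $i$. The case with no operators is part (a).

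If the two copies are adjacent, (4.1) replaces $\mathcal O^iw\,\mathcal O^i$ by $\int\Gamma_{sb}\,w(b)\rho(b)\,db$. This is also the Feynman rule for an uncrossed chord, so the induction hypothesis applies.

Otherwise the first copy occurs in a factor $f\mathcal O^iw\,\mathcal O^jf'$ with $j\ne i$. Perform the following steps in both theories.

1. By (I), replace $f,f'$ by compactly supported functions and $w$ by an element of $\mathcal G$.
2. Choose $r,\theta$ for which (2.5) holds in both theories on a window containing those supports. By (II), replace $w$ by a polynomial $u$.
3. Use (2.7) in the form $\mathcal O^i[u]\mathcal O^j=\mathcal O^j[\mathsf Su]\mathcal O^i$. Here $\mathsf Su$ is a polynomial in $a^2,b^2,c^2$.
4. Replace the limit in (2.6) by its value at a small $\tau$.

By Hölder's inequality, the errors are arbitrarily small in both theories. The result is the same finite combination of correlators in each, with the two copies of $\mathcal O^i$ closer together. These correlators agree by induction. This proves the first statement of (b).

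Expand a correlator of $K^{-1/2}\sum_{i\le K}\mathcal O^i$ in species labels. Terms in which some species occurs once vanish. Of the others, those in which some species occurs at least three times contribute $O(K^{-1/2})$ in total. The rest converge to the sum over Wick contractions, which completes (b).

Under orthogonal symmetry, the normalized sums over $m$ disjoint sets of $K$ species have the same joint correlators as $\mathcal O^1,\dots,\mathcal O^m$. The same expansion, with $K\to\infty$, proves (c). ∎

### 4.4 Approximate constraints

In a matrix integral the number of species is finite and the constraints hold only approximately. The theorem extends to limits of such models, provided their bounds are uniform.

**Corollary 3.** *Consider a sequence of systems in which the $K$th has $K$ permutation-symmetric species. Suppose the bounds and approximations in (2.4), (A) and (B) hold uniformly in $K$, with a fixed $G$ for which each $\Phi w$ is continuous. Allow each relation (2.7) an error that tends to zero in $L^2$ on every window. Normalize the traces so that $\operatorname{Tr}e^{-H}$ is fixed. Then, after a common rescaling of the $\mathcal O^i$, the partition function and all correlators in which each species occurs at most twice converge to their JT values.*

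*Proof.* Fix a nonprincipal ultrafilter. Take the sequences of operators bounded in both operator norm and $L^2$, modulo those whose $L^2$ norm tends to zero. They form a Hilbert algebra, which generates a semifinite von Neumann algebra.

The sequences $f(H_K)$, with $f$ continuous and compactly supported, define a Hamiltonian in this algebra. We restrict to the corner on which they are supported. Sequences bounded in every $L^q$ define operators there by truncation, and traces of their products are the ultralimits of the original traces.

The uniform bounds pass to the limit, and (2.7) becomes exact. Theorem 1 applies. Its constants are fixed by $G$ and $\operatorname{Tr}e^{-H}$, so the limit does not depend on the ultrafilter. ∎

## 5 A single species

We now turn to the original equation of [1]. Let $H$ have a discrete spectrum with $0<s_1\le s_2\le\cdots\to\infty$. Divide the half-line into consecutive *cells*, where the cell starting at $s$ has length $e^{-3\pi s/2}$. Let $N_I$ be the number of levels in a cell $I$, and let $\rho(I)=\int_I\rho$. We assume that
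$$
C^{-1}\rho(I)\le N_I\le C\rho(I)\tag{5.1}
$$
for all but finitely many cells. A cell at height $s$ then contains of order $se^{\pi s/2}$ levels.

Write $\mathcal O_{jk}=(e^{-S_0}\Gamma_{s_js_k})^{1/2}R_{jk}$. Let $P_n(b;a,c)$ be the function $(\Gamma_{ab}\Gamma_{bc})^{1/2}W_n$, normalized in $L^2(\rho)$. These functions form an orthonormal basis. The constraint, in the smeared form given in section 3 of [1], is
$$
\sum_lP_n(s_l;s_j,s_k)\,\big(R_{jl}R_{lk}-\delta_{jk}\big)=0\qquad(n\text{ odd}).\tag{5.2}
$$
The sum is taken in order of increasing energy.

**Theorem 4.** *Assume (5.1). Let $R^0$ be any Hermitian matrix and let $B_1\le B_2\le\cdots$ be any sequence. There is a Hermitian solution $R$ of (5.2), for all $j,k$ and odd $n$, with*
$$
R_{kl}=R^0_{kl}\quad\text{whenever }k\le l\text{ and }s_l\le B_k .
$$
*If the corresponding $\mathcal O^0$ is a field, the solution can be chosen to be a field whose correlators tend to those of $\mathcal O^0$ as $B_1\to\infty$.*

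For example, $R^0$ may be Gaussian. The Gaussian model has no crossed diagrams on the disk [1]. Thus exact solutions of (5.2) need not have JT correlators, even approximately.

### 5.1 Repairing the constraint at high energy

Fix $a,c$. Call $g=\sum g_nP_n$ *odd* if only odd $n$ occur. Let $\mathcal W$ be the Hilbert space of odd functions with
$$
\|g\|_{\mathcal W}^2=\sum\beta_n|g_n|^2=\int b^2|g|^2\rho\,db<\infty.\tag{5.3}
$$
The equality follows from (2.2), because $b^2$ has no matrix elements between distinct odd indices.

**Lemma 5.** *Let $B,\epsilon>0$, and let $\mathcal K$ be a compact subset of the dual space $\mathcal W^*$. There is a continuous map $e\mapsto\psi_e$ from $\mathcal K$ to $L^2((B,\infty),b^{-2}\rho)$ such that*
$$
\int g\,\psi_e\,\rho=-e(g)\quad(g\in\mathcal W),\qquad \int_I|\psi_e|\,\rho\le\epsilon\,\rho(I)\quad\text{for every cell }I.
$$

*Proof.* We first claim that
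$$
\|g\|_{\mathcal W}^2\le C\int_B^\infty b^2|g|^2\rho .
$$
Otherwise there are unit vectors for which the right side tends to zero. The inclusion $\mathcal W\subset L^2(\rho)$ is compact. By (5.3), a subsequence converges in $L^2(\rho)$ to a nonzero odd function supported in $[0,B]$. This contradicts Lemma 8.

By the Riesz theorem, there is therefore a bounded linear map $e\mapsto\psi^0_e$ that solves the first condition. The Cauchy–Schwarz inequality gives $\int_I|\psi_e^0|\rho\le C\|e\|\rho(I)$, since $\sup_Ib^2\le C\rho(I)$. This proves the lemma for small $e$.

Next consider the functionals $g\mapsto\int g\psi\rho$, where $\psi$ has compact support in $(B,\infty)$ and $|\psi|\le\epsilon/2$. They form a convex balanced set. Every $g$ in its polar obeys $\int|g|\rho<\infty$, and so vanishes by Lemma 8. By the bipolar theorem, the set is dense in $\mathcal W^*$.

A finite partition of unity on $\mathcal K$ now gives a continuous choice of such a $\psi$ that cancels $e$ up to a uniformly small remainder. Apply $\psi^0$ to the remainder. ∎

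### 5.2 Constructing the matrix

We build $R$ one row at a time. Enlarge each $B_k$ to a cell boundary above $s_k$, beyond which (5.1) holds and $N_I\ge k$. Keep the sequence increasing. We will maintain the condition
$$
\Big|\frac1{N_I}\sum_{s_l\in I}R_{jl}\overline{R_{kl}}-\delta_{jk}\Big|\le4^{-j-k}\qquad(j\le k,\ I\text{ above }B_k).\tag{5.4}
$$

Suppose the first $k-1$ rows are fixed. Hermiticity fixes $R_{kl}$ for $l<k$. Take the other entries below $B_k$ from $R^0$.

Suppose we are given functions $\psi_1,\dots,\psi_k$ supported above $B_k$, with $\psi_k$ real and $\int_I|\psi_j|\rho\le\epsilon\rho(I)$. In each cell above $B_k$, choose the new row so that
$$
\sum_{s_l\in I}\big(R_{jl}\overline{R_{kl}}-\delta_{jk}\big)=\int_I\psi_j\,\rho\qquad(j\le k).\tag{5.5}
$$
For small enough $\epsilon$, these targets obey (5.4), so the desired Gram matrix is positive definite. The row can then be taken to be a combination of the earlier rows and one fixed vector orthogonal to them. It depends continuously on the $\psi_j$.

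Let $\mathcal W_j$ be the space (5.3) for $(a,c)=(s_j,s_k)$. Define the discretization error $e_j$ by
$$
\sum_lg(s_l)\big(R_{jl}\overline{R_{kl}}-\delta_{jk}\big)=\int g\,\psi_j\,\rho+e_j(g),\qquad g\in\mathcal W_j .\tag{5.6}
$$
By (5.5), a cell above $B_k$ contributes at most $C\rho(I)\,|I|\sup_I|g'|$ to $e_j(g)$. Put $\|g\|_*^2=\sum(1+n)|g_n|^2$. By Lemma 7, these contributions sum to at most
$$
C\|g\|_*\int_{B_k}^\infty(1+b)^C\,e^{2\pi b}\,e^{-3\pi b/2}\,e^{-\pi b}\,db<\infty .
$$
An incomplete cell contributes at most $CN_I\sup_I|g|$ to the sum in (5.6). This tends to zero, so the sum converges.

Including the finitely many levels below $B_k$, we obtain $|e_j(g)|\le C_k\|g\|_*$, with $C_k$ independent of the $\psi_j$. Since $\beta_n$ grows like $n^2$, this inequality defines a compact convex set $\mathcal K_j\subset\mathcal W_j^*$. For $j=k$ we restrict to real functionals, and take the real part in Lemma 5.

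Starting from a point of $\prod_{j\le k}\mathcal K_j$, choose the $\psi_j$ by Lemma 5, build the row, and compute its errors. This is a continuous map of $\prod_{j\le k}\mathcal K_j$ to itself. By Schauder's theorem it has a fixed point. There the right side of (5.6) vanishes, which gives (5.2) for $j\le k$. The equations with $j>k$ follow by complex conjugation once all rows are built.

Finally, the modified entries obey $\sum_{s_l\in I}|R_{kl}|^2\le2N_I$, and $\Gamma_{ab}$ is bounded. If $\mathcal O^0$ is a field, it follows that
$$
\|e^{-\tau H}(\mathcal O-\mathcal O^0)e^{-\tau H}\|_2\to0\qquad(B_1\to\infty)
$$
for every $\tau>0$. For matrices this controls every $L^q$ norm, and hence every correlator. ∎

## 6 Discussion

### 6.1 Summary of results

Under the assumptions of Theorem 1, polynomial commutation relations determine the Schwarzian density of states and, for identical species, the gravitational Feynman rules. The proof has three stages. Positivity and the finiteness of the partition function exclude classical fields. The exchange relation then fixes the two-point function up to one function of the energy. Cyclicity of the crossed four-point function makes that function constant.

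In particular, no discrete spectrum is compatible with those assumptions. The one-species equation, in contrast, is compatible with every discrete spectrum obeying (5.1). A constrained ensemble built from that equation alone must therefore draw further information from its measure or its regulator.

### 6.2 Future directions

We have not treated a fixed finite number of species with bounds uniform in $S_0$. We expect additional solutions in that case, coming from holes in the disk. Related exotic traces are discussed in [5, 6], and [5] observes that the Casimir divergence obstructs baby universe operators. That divergence grows with the number of species, which may be the geometric reason for Proposition 2.

It would also be interesting to know whether (B) can be dropped, and to find a rate of convergence in Corollary 3. Our results concern single-boundary correlators and say nothing about the double-trumpet.

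## A Special functions

Below, $a$ and $c$ range over a bounded set. Constants may depend on that set and on the dimension.

The hypergeometric equation shows that the function (3.3) obeys
$$
F''+\frac{8h-2}{\sinh2t}\,F'+4\Big(b^2-\frac{h^2+a^2}{\cosh^2t}\Big)F=0,\qquad F(0)=1.\tag{A.1}
$$
It is even and holomorphic in the strip $|\operatorname{Im}t|<\pi/2$, which $z$ maps onto $\mathbb C\setminus[1,\infty)$.

**Lemma 6.** *For $|\operatorname{Im}b|\le1$ and $|\operatorname{Im}t|<\pi/2$,*
$$
|F|\le C(1+|b|+|z|)^C(1+|t|)\,e^{2|\operatorname{Im}(bt)|}.\tag{A.2}
$$
*For real $t\ge0$ and $b>0$,*
$$
|F|\le C(b^{-1}+b^C),\tag{A.3}
$$
$$
F=\gamma e^{2ibt}+\bar\gamma e^{-2ibt}+o(1)\quad(t\to\infty),\qquad \gamma=\frac{4^{-ib}\,\Gamma(2h)\Gamma(2ib)}{\Gamma(h+ib\pm ia)} .\tag{A.4}
$$
*As $b\to+\infty$, uniformly on compact subsets of $0<\operatorname{Re}y<\pi/2$,*
$$
F(a,b;iy)=\frac{\Gamma(2h)}{2\sqrt\pi}\,(b\tan y)^{\frac12-2h}\,e^{2by}\,\big(1+O(1/b)\big).\tag{A.5}
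$$
*If $b^2>2(h^2+a^2)$, then $F(a,b;iy)$ is positive and increasing for $0\le y\le\pi/4$.*

*Proof.* Put $\lambda=1+|b|$. The power series gives $|F|+|F'|/\lambda\le C$ for $|t|\le1/\lambda$. Continue along a ray from the origin, regarding (A.1) as a perturbation of $F''+4b^2F=0$.

For $|b|\ge1$, the unperturbed evolution of $(F,F'/2b)$ over a step $x$ has norm $e^{2|\operatorname{Im}(bx)|}$. The perturbation has norm at most
$$
C\big(|\sinh2t|^{-1}+\lambda^{-1}|\cosh t|^{-2}\big).
$$
Its integral is $O(\log2\lambda)$ on the part of the ray at distance at least $1/\lambda$ from $0$ and $\pm i\pi/2$. Closer to $\pm i\pi/2$, the pair $(F,(t\mp i\pi/2)F')$ obeys a system with coefficients $O(|t\mp i\pi/2|^{-1})$, which costs a power of $|z|$. Gronwall's inequality gives (A.2) without the factor $1+|t|$, and hence also (A.3).

For $|b|\le1$, only the region $|t|\ge2$ needs a separate argument. The perturbation decays exponentially there. Variation of constants, with $|\sin(2bx)/2b|\le|x|e^{2|\operatorname{Im}(bx)|}$, gives (A.2) for both $F$ and $F'$. For real arguments, substituting this back and using $|\sin(2bx)/2b|\le1/(2b)$ gives (A.3).

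Equation (A.4) is Gauss's connection formula at $z=1$. Equation (A.5) is Watson's large-parameter expansion [17], which is the Liouville–Green approximation for (A.1). The last statement follows from
$$
\partial_y\big(\tan^{4h-1}\!y\;\partial_yF\big)=4\tan^{4h-1}\!y\,\Big(b^2-\frac{h^2+a^2}{\cos^2y}\Big)F,
$$
whose right side is positive as long as $F$ is. ∎

From now on $h=\Delta$, and $a,c$ are fixed. Let $\widetilde W_n=W_n/((2\Delta)_n^2\,n!)$, and write
$$
P_n=k_n\,(\Gamma_{ab}\Gamma_{bc})^{1/2}\,\widetilde W_n .
$$
The norm formula for Wilson polynomials [14] and Stirling's formula give
$$
k_n\asymp(1+n)^{1/2},\qquad(\Gamma_{ab}\Gamma_{bc})^{1/2}\asymp(1+b)^{4\Delta-2}e^{-2\pi b}.\tag{A.6}
$$
The second function has a bounded logarithmic derivative.

**Lemma 7.** *If $g=\sum g_nP_n$, then for $b\ge0$,*
$$
|g(b)|+|g'(b)|\le C(1+b)^Ce^{-\pi b}\Big(\sum(1+n)|g_n|^2\Big)^{1/2}.
$$

*Proof.* For $|z|<1$ we have $|\operatorname{Im}t|<\pi/4$ and $e^{2|\operatorname{Re}t|}\le4/|1-z|$. For $|\operatorname{Im}b|\le1/10$, equation (A.2) bounds the squared modulus of (3.4) by
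$$
C(1+|b|)^Ce^{2\pi|b|}\,|1-z|^{-1/2}.
$$
Parseval's identity on circles gives $\sum|\widetilde W_n(b)|^2\le C(1+|b|)^Ce^{2\pi|b|}$. Now apply the Cauchy–Schwarz inequality and (A.6). For the derivative, first apply Cauchy's estimate in $b$ to $\sum g_nk_n\widetilde W_n$. ∎

**Lemma 8.** *If $g\in L^2(\rho)$ is odd and $\int|g|\,\rho\,db<\infty$, then $g=0$.*

*Proof.* Define
$$
\hat g(z)=\int g(b)\,(\Gamma_{ab}\Gamma_{bc})^{1/2}F(a,b;t)F(c,b;t)\,\rho(b)\,db .
$$
Put $\epsilon=\pi/2-|\operatorname{Im}t|$. By (A.2) and (A.6), the factor multiplying $g\rho$ is at most $C(1+b+|z|)^C(1+|t|)^2e^{-4\epsilon b}$. So $\hat g$ is holomorphic on $\mathbb C\setminus[1,\infty)$.

By (3.4), its Taylor series is $\sum g_nz^n/k_n$, which is odd in $z$. Hence $\hat g$ also extends across $[1,\infty)$ and is entire.

From $e^{2t}=(1+\sqrt z)/(1-\sqrt z)$ we get $2\epsilon\ge|\operatorname{Im}z|/(|z|^{1/2}|1-z|)$. Also $|t|\le C+|\log|1-z||$. For some integer $N$, it follows that
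$$
|\hat g(z)|\le C(1+|z|)^C\,|\operatorname{Im}z|^{-N}.
$$
On the circle $|z|=L$ we have $|z^2-L^2|=2L|\operatorname{Im}z|$. The maximum principle for $(z^2-L^2)^N\hat g(z)$ therefore bounds $\hat g$ by a power of $L$ on $|z|\le L/2$. Thus $\hat g$ is a polynomial.

Consequently $g$ is a polynomial times $(\Gamma_{ab}\Gamma_{bc})^{1/2}$. If $g\ne0$, then $|g|\rho$ is at least a positive constant times $b^{4\Delta-1}$ at large $b$. This is not integrable. ∎
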